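# Arrivals under Taylor's Law: A Short Coupling Proof of the Heavy-traffic Limit for the Generalized CIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Huang, Zhang and Zhang model over-dispersed arrivals by a doubly stochastic Poisson process. Its intensity is a generalized Cox–Ingersoll–Ross (CIR) process with long-run mean $\lambda$ and dispersion parameter $0\le\alpha<1$. Their main theorem is a functional central limit theorem on the scale $\lambda^{(\alpha+1)/2}$. We give a short proof. A coupling writes the scaled arrival process as an integrated Ornstein–Uhlenbeck process, plus an independent centered Poisson process, plus a remainder. One use of the Itô isometry and one of Doob's inequality bound the remainder. The scaled initial intensity, which is independent of the driving noise, need only converge in distribution, so the original fourth-moment condition can be dropped. The same coupling proves their limit theorem for the initially empty infinite-server queue with i.i.d. service times. The only functional limit theorem we invoke is Donsker's theorem for the ordinary Poisson process.

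*Key words:* Taylor's law; doubly stochastic Poisson process; coupling; infinite-server queue

## 1. Introduction

A service system must decide how many servers to keep beyond its average workload. For Poisson arrivals of rate $\lambda$, a reserve of order $\lambda^{1/2}$ is appropriate (Halfin and Whitt 1981). Call center arrivals, however, vary more than Poisson arrivals do (Avramidis et al. 2004). Hong et al. (2023), henceforth HHZZ, find in data from New York City that the variance of an arrival count grows like its mean raised to a power $\alpha+1$. This is an instance of Taylor's law (Taylor 1961).

HHZZ reproduce this behavior with a doubly stochastic Poisson process (DSPP) and obtain a reserve of order $\lambda^{(\alpha+1)/2}$. Their analysis rests on a functional central limit theorem (FCLT) for the arrivals, their Theorem 2. The limit is an integrated Ornstein–Uhlenbeck (OU) process, to which an independent Brownian motion is added when $\alpha=0$.

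Their proof establishes a fluid limit for the intensity, then a diffusion limit for the intensity, then a conditional limit for the arrivals, and finally removes the conditioning. A general theorem of Borovkov (1984) transfers the result to an infinite-server queue, giving their Theorem 3. We ask three questions about this argument:

1. *Can the arrival limit be proved without a functional limit theorem for the intensity?*
2. *Can its two components be made independent before the limit is taken?*
3. *Can the queueing limit be proved without the theory for general arrival processes?*

The answer to each is yes.

### 1.1. Main Contributions

First, we prove the arrival FCLT for the whole range $0\le\alpha<1$ (Theorem 1). We compare the scaled intensity with an OU process driven by the same noise. In $L^2$, their difference is at most a small multiple of the scaled intensity itself. This one inequality bounds both the intensity and the difference. Estimates at fixed times suffice, because the intensity enters only through time integrals.

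We then build the arrivals from a rate-$\lambda$ Poisson stream, independent of the intensity, by adding and deleting customers. The number of corrections is of order $\lambda^{(\alpha+1)/2}$, which is the scale of the theorem. The corrections therefore obey a law of large numbers on that scale and need no central limit theorem. We assume that the scaled initial intensity converges in distribution, but impose no moment condition on it.

Second, the same construction applies to departures. For an initially empty system with i.i.d. service times, it reduces the queueing limit (Theorem 2) to the case of Poisson arrivals, which we prove directly.

Third, the intensity estimate is uniform in time. This justifies HHZZ's basic staffing formula for the infinite-server queue when time tends to infinity before $\lambda$ does (Corollary 1). For this result we require a finite positive mean service time and bounded second moments of the scaled initial intensity.

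### 1.2. Literature Review

**Limits for Over-dispersed Arrivals.** The model, the limit processes and the staffing formula are those of HHZZ. A dispersion scaling parameter was proposed earlier by Zhang et al. (2014). As HHZZ report, Sun and Liu (2021) treat the case $\alpha=0$ by weak convergence arguments. Da Fonseca et al. (2026) use moment-generating functions to study infinite-server queues with CIR intensity and exponential service.

Heemskerk et al. (2017) and Koops et al. (2017) prove FCLTs for other random intensities. The usual method represents the DSPP as a time-changed Poisson process (Grandell 1976) and applies martingale limit theory (Pang et al. 2007). Non-exponential service is then handled by a general result such as that of Borovkov (1984) or Pang and Whitt (2010).

**Coupling Methods.** Both of our couplings are classical. Comparing a small-noise diffusion with its linearization under the same noise appears, for example, in Kurtz (1978). Li and Zhang (2016) prove a small-noise central limit theorem that covers the CIR process, using the Burkholder–Davis–Gundy inequality.

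Generating arrivals from the Poisson points below a graph is the thinning method of Lewis and Shedler (1979). Brémaud and Massoulié (1996) use it to couple point processes. The description of an infinite-server queue by Poisson counts of regions can be found in Eick et al. (1993), and the Poisson property of its departures in Mirasol (1963). Zheng et al. (2018) compare a queue with its constant-rate counterpart in a different regime, where the rate oscillates rapidly. Our contribution is to combine these devices so that the intermediate limit theorems are no longer needed.

Section 2 states the arrival theorem and describes the coupling. Section 3 treats the queue and the staffing rule. Section 4 compares the proofs, and Section 5 concludes. Complete proofs are in the supplemental material.

## 2. The Doubly Stochastic Poisson Model

Fix $\kappa>0$, $\sigma>0$ and $0\le\alpha<1$. Let $B$ be a standard Brownian motion with respect to a filtration $\{\mathscr F_t\}$. For each $\lambda>0$, the intensity $X_\lambda$ is a continuous, non-negative, adapted solution of

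$$
dX_\lambda(t)=\kappa\big(\lambda-X_\lambda(t)\big)\,dt+\sigma\sqrt{\lambda^\alpha X_\lambda(t)}\,dB(t). \tag{1}
$$

In particular, $X_\lambda(0)$ is independent of $B$. Given $(X_\lambda,B)$, the arrival process $A_\lambda$ is a Poisson process with rate function $X_\lambda$. This is the usual meaning of a DSPP, and the one used in HHZZ's proofs.

We use two constants that depend on $\lambda$:

$$
c=\lambda^{\frac{\alpha+1}{2}},\qquad \rho=\frac{\sigma}{\sqrt{2\kappa}}\,\lambda^{\frac{\alpha-1}{2}} .
$$

As $\lambda\to\infty$, we have $c\to\infty$ and $\rho\to0$. The scaled processes are

$$
\widehat X_\lambda(t)=\frac{X_\lambda(t)-\lambda}{c},\qquad \widehat A_\lambda(t)=\frac{A_\lambda(t)-\lambda t}{c}.
$$

Write $\|x\|_T=\sup_{0\le t\le T}|x(t)|$. The space $\mathcal C[0,T]$ of continuous functions carries this norm, and the space $\mathcal D[0,T]$ of càdlàg functions carries the $J_1$ topology. Weak convergence is denoted by $\Rightarrow$.

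### 2.1. Asymptotic Normality

**Theorem 1.** *Suppose that $\widehat X_\lambda(0)\Rightarrow X_\dagger$ as $\lambda\to\infty$. Take $X_\dagger$, $B$ and a standard Brownian motion $\widetilde B$ to be independent, and let $U$ solve*

$$
dU(t)=-\kappa U(t)\,dt+\sigma\,dB(t),\qquad U(0)=X_\dagger .
$$

*Then, for every $T>0$, $\widehat A_\lambda\Rightarrow\widehat A_\infty$ in $\mathcal D[0,T]$, where*

$$
\widehat A_\infty(t)=\int_0^tU(s)\,ds+\widetilde B(t)\,\mathbb I\{\alpha=0\}.
$$

**Remark 1.** This is Theorem 2 of HHZZ without its hypothesis $\sup_{\lambda\ge1}\mathbb E[\widehat X_\lambda^4(0)]<\infty$. HHZZ also assume $2\kappa\lambda^{1-\alpha}\ge\sigma^2$. That condition says $\rho\le1$, and holds automatically for large $\lambda$.

### 2.2. Coupling with Poisson Arrivals

Let $U_\lambda$ be the OU process that shares its initial value and its noise with $\widehat X_\lambda$:

$$
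U_\lambda(t)=e^{-\kappa t}\widehat X_\lambda(0)+\sigma\int_0^te^{-\kappa(t-s)}\,dB(s). \tag{2}
$$

Let $\Pi$ be a unit-rate Poisson point process on $(0,\infty)^2$, independent of the filtration $\{\mathscr F_t\}$. Our theorems concern only distributions, so we may construct the arrivals, together with a *reference stream* $A^\circ_\lambda$, as

$$
\begin{aligned}
A_\lambda(t)&=\#\{(s,y)\in\Pi:\ s\le t,\ y\le X_\lambda(s)\},\\
A^\circ_\lambda(t)&=\#\{(s,y)\in\Pi:\ s\le t,\ y\le\lambda\}.
\end{aligned}
$$

The reference stream is a rate-$\lambda$ Poisson process independent of $U_\lambda$. Put

$$
W_\lambda(t)=\frac{A^\circ_\lambda(t)-\lambda t}{\sqrt\lambda},\qquad
M_\lambda(t)=A_\lambda(t)-A^\circ_\lambda(t)-\int_0^t\big(X_\lambda(s)-\lambda\big)\,ds .
$$

These definitions give the exact identity

$$
\widehat A_\lambda(t)=\int_0^tU_\lambda(s)\,ds+\lambda^{-\alpha/2}\,W_\lambda(t)+R_\lambda(t), \tag{3}
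$$

where

$$
R_\lambda(t)=\int_0^t\big(\widehat X_\lambda(s)-U_\lambda(s)\big)\,ds+\frac{M_\lambda(t)}{c}. \tag{4}
$$

The first two terms of (3) are independent for every $\lambda$. The factor $\lambda^{-\alpha/2}$ explains why the Brownian motion survives only when $\alpha=0$. It remains to show that $R_\lambda$ is small.

**Proposition 1.** *Suppose that $\rho<1$ and $\mathbb E[\widehat X_\lambda^2(0)]<\infty$. Put*

$$
K=\max\Big\{\mathbb E[\widehat X^2_\lambda(0)],\ \frac{\sigma^2}{2\kappa}\Big\}^{1/2},\qquad L=\frac{K}{1-\rho}.
$$

*Then, for every $T>0$,*

$$
\mathbb E\|R_\lambda\|_T\le\rho LT+2\sqrt{LT/c}. \tag{5}
$$

If the initial second moments are bounded, the right side of (5) is $O(\lambda^{-(1-\alpha)/2}+\lambda^{-(1+\alpha)/4})$ for fixed $T$. Proposition 1 and Theorem 1 are proved in Section EC.1.

## 3. The Alpha Safety Rule

### 3.1. Infinite-server Approximation

Let $Q_\lambda(t)$ be the number of customers at time $t$ in an initially empty infinite-server queue fed by $A_\lambda$. Service times are i.i.d. and independent of $(A_\lambda,X_\lambda,B)$. Their distribution function $F$ on $[0,\infty)$ is arbitrary. With $\bar F=1-F$, define

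$$
\widehat Q_\lambda(t)=\frac1c\Big[Q_\lambda(t)-\lambda\int_0^t\bar F(t-s)\,ds\Big].
$$

**Theorem 2.** *Suppose that $\widehat X_\lambda(0)\Rightarrow X_\dagger$ as $\lambda\to\infty$. Let $\xi$ be a centered Gaussian process, independent of $(X_\dagger,B,\widetilde B)$, with*

$$
\mathbb E[\xi(t)\xi(t+u)]=\int_0^tF(t-s)\bar F(t+u-s)\,ds,\qquad t,u\ge0 .
$$

*Then, for every $T>0$, $\widehat Q_\lambda\Rightarrow\widehat Q_\infty$ in $\mathcal D[0,T]$, where $\widehat Q_\infty$ is a continuous version of*

$$
\widehat Q_\infty(t)=\int_0^t\bar F(t-s)\,d\widehat A_\infty(s)+\xi(t)\,\mathbb I\{\alpha=0\}.
$$

This is Theorem 3 of HHZZ, again without the moment hypothesis. Their Hölder condition on $t\mapsto\int_0^tF(s)\,ds$ is automatic, since this function is Lipschitz. The proof is in Section EC.2.

### 3.2. Basic Alpha Safety Rule

Suppose that the mean service time $1/\mu$ is finite and positive. Define

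$$
g(t)=\int_0^t\bar F(t-s)e^{-\kappa s}\,ds,\qquad V=\sigma^2\int_0^\infty g^2(t)\,dt,\qquad \gamma=\sqrt{V+\mu^{-1}\mathbb I\{\alpha=0\}} .
$$

Since $0\le g\le1/\kappa$ and $\int_0^\infty g=1/(\kappa\mu)$, we have $0<V<\infty$. This is the constant that HHZZ call $V_1(\infty)$. For a target $\varepsilon\in(0,1)$, let $\beta$ be the $(1-\varepsilon)$-quantile of the standard normal distribution. Their basic alpha safety rule is

$$
n_\lambda=\frac\lambda\mu+\beta\gamma\,\lambda^{\frac{\alpha+1}{2}} .
$$

HHZZ derive it by sending $\lambda\to\infty$ and then $t\to\infty$. The coupling also gives the opposite order, which describes a fixed system that has run for a long time.

**Corollary 1.** *Suppose that $0<1/\mu<\infty$ and $\sup_{\lambda\ge1}\mathbb E[\widehat X^2_\lambda(0)]<\infty$. Then*

$$
\lim_{\lambda\to\infty}\ \limsup_{t\to\infty}\ \big|\mathbb P\big(Q_\lambda(t)>n_\lambda\big)-\varepsilon\big|=0 .
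$$

The proof is in Section EC.3.

## 4. Proof Comparison

Table 1 lists what each argument uses.

**Table 1. Ingredients of the Two Proofs.**

| Task | HHZZ | This paper |
|---|---|---|
| Control the intensity | Fourth-moment bounds, Grönwall and Burkholder–Davis–Gundy inequalities, tightness, fluid limit | Itô isometry (Lemma EC.1) |
| Obtain the OU process | Stochastic-integral limit theorem of Kurtz and Protter (1991), continuity of an integral map | The same inequality |
| Obtain the Brownian motion | Martingale FCLT along convergent sequences of intensity paths | Doob's inequality, Donsker's theorem |
| Combine the two | Generalized continuous mapping theorem applied to conditional expectations | Independence by construction |
| Pass to the queue | Borovkov's theorem for general arrivals | The same coupling and a direct Poisson argument (Lemma EC.2) |

One could also treat the Poisson noise by a random time change. That route still needs a limit for the integrated intensity, and a further argument for general service times. Lemma EC.1 supplies the first in a few lines. The coupling supplies the second, because it treats departures exactly as it treats arrivals.

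## 5. Conclusion

On the scale $\lambda^{(\alpha+1)/2}$, the arrivals of the generalized CIR model are an ordinary Poisson stream plus an independent integrated OU process, up to a vanishing error. The arrival limit, the infinite-server limit and the basic staffing rule all follow from this decomposition. We have not addressed the finite-server limit behind HHZZ's refined rule, which they leave for future work.

---

# Supplemental Material

## EC.1. Proof of Theorem 1

### EC.1.1. Standard Tools

Besides elementary Itô calculus (Karatzas and Shreve 1991), we use the following facts.

* **Poisson counts.** A Poisson point process has independent Poisson counts in disjoint sets. Attaching i.i.d. marks gives a Poisson point process with the product mean measure (Kingman 1993).
* **Doob's inequality.** A square-integrable càdlàg martingale $M$ satisfies $\mathbb E\|M\|_T^2\le4\,\mathbb E[M^2(T)]$.
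* **Donsker's theorem.** If $N$ is a unit-rate Poisson process, then $\lambda^{-1/2}(N(\lambda t)-\lambda t)$ converges weakly in $\mathcal D[0,T]$ to a standard Brownian motion as $\lambda\to\infty$ (see, e.g., Pang et al. 2007).
* **Rules of weak convergence** (Billingsley 1999). In separable metric spaces, independent components that converge separately converge jointly. Weak convergence is preserved by measurable maps that are almost surely continuous at the limit. In $\mathcal D[0,T]$, it is also preserved by adding a process whose uniform norm tends to zero in probability. Convergence in $J_1$ to a continuous function is uniform convergence.

### EC.1.2. Approximation of the Scaled Intensity Process

For a process $Y$, write $\|Y\|_*=\sup_{t\ge0}\big(\mathbb E[Y^2(t)]\big)^{1/2}$. The supremum is outside the expectation.

**Lemma EC.1.** *Under the assumptions of Proposition 1,*

$$
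\|\widehat X_\lambda\|_*\le L\qquad\text{and}\qquad\|\widehat X_\lambda-U_\lambda\|_*\le\rho L .
$$

*Proof.* By (2),

$$
\mathbb E[U_\lambda^2(t)]=e^{-2\kappa t}\,\mathbb E[\widehat X_\lambda^2(0)]+(1-e^{-2\kappa t})\frac{\sigma^2}{2\kappa}\le K^2 .
$$

Dividing (1) by $c$ gives $d\widehat X_\lambda=-\kappa\widehat X_\lambda\,dt+\sigma\sqrt{X_\lambda/\lambda}\,dB$. Hence

$$
\widehat X_\lambda(t)-U_\lambda(t)=\int_0^te^{-\kappa(t-s)}H(s)\,dB(s),\qquad H=\sigma\big(\sqrt{X_\lambda/\lambda}-1\big).
$$

Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$, we have $H^2\le2\kappa\rho^2\widehat X_\lambda^2$.

Let $\tau_n=\inf\{t\ge0:|\widehat X_\lambda(t)|\ge n\}$ and $I_n(t)=\mathbb I\{t<\tau_n\}$. On $\{t<\tau_n\}$, the stochastic integral is unchanged if $H$ is replaced by $I_nH$. The Itô isometry therefore gives

$$
\mathbb E\Big[I_n(t)\big(\widehat X_\lambda(t)-U_\lambda(t)\big)^2\Big]
\le\rho^2\int_0^t2\kappa e^{-2\kappa(t-s)}\,\mathbb E\big[I_n(s)\widehat X^2_\lambda(s)\big]\,ds
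\le\rho^2\|I_n\widehat X_\lambda\|_*^2 . \tag{EC.1}
$$

By the triangle inequality,

$$
\|I_n\widehat X_\lambda\|_*\le K+\rho\,\|I_n\widehat X_\lambda\|_* .
$$

The left side is at most $n$, so we may rearrange to obtain $\|I_n\widehat X_\lambda\|_*\le L$. Then (EC.1) gives $\|I_n(\widehat X_\lambda-U_\lambda)\|_*\le\rho L$. The paths of $\widehat X_\lambda$ are continuous, so $I_n(t)\uparrow1$, and monotone convergence yields both claims. ∎

### EC.1.3. Proof of Proposition 1

The difference $A_\lambda(t)-A^\circ_\lambda(t)$ is the number of points of $\Pi$ in the first of the following sets, minus the number in the second:

$$
\{s\le t,\ \lambda<y\le X_\lambda(s)\},\qquad\{s\le t,\ X_\lambda(s)<y\le\lambda\}. \tag{EC.2}
$$

Given $X_\lambda$, these counts are independent Poisson processes with rates $(X_\lambda-\lambda)^+$ and $(X_\lambda-\lambda)^-$. Thus $M_\lambda$ is conditionally a centered process with independent increments, and its conditional variance at $T$ is $\int_0^T|X_\lambda(s)-\lambda|\,ds$. Apply Doob's inequality conditionally and take expectations. By the first bound of Lemma EC.1,

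$$
\mathbb E\|M_\lambda\|_T^2\le4c\int_0^T\mathbb E|\widehat X_\lambda(s)|\,ds\le4cLT. \tag{EC.3}
$$

By (4) and the second bound of Lemma EC.1,

$$
\mathbb E\|R_\lambda\|_T\le\int_0^T\mathbb E|\widehat X_\lambda(s)-U_\lambda(s)|\,ds+\frac{\mathbb E\|M_\lambda\|_T}{c}\le\rho LT+2\sqrt{LT/c}.\qquad∎
$$

### EC.1.4. Proof of Theorem 1

We first show that $\|R_\lambda\|_T\to0$ in probability. Under HHZZ's moment hypothesis, this is immediate from (5).

Without that hypothesis, fix $k>0$ and condition on $\{|\widehat X_\lambda(0)|\le k\}$ whenever this event has positive probability. The event belongs to $\mathscr F_0$, so $B$ remains a Brownian motion and $\Pi$ remains an independent Poisson point process. Under the conditioning, $K\le\max\{k,\sigma/\sqrt{2\kappa}\}$, so the bound (5) tends to zero. For every $\delta>0$, Markov's inequality gives

$$
\limsup_{\lambda\to\infty}\mathbb P(\|R_\lambda\|_T>\delta)\le\limsup_{\lambda\to\infty}\mathbb P(|\widehat X_\lambda(0)|>k)\le\mathbb P(|X_\dagger|\ge k). \tag{EC.4}
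$$

The right side tends to zero as $k\to\infty$.

Now consider the other terms of (3). The stochastic integral in (2) is independent of $\widehat X_\lambda(0)$, and its law does not depend on $\lambda$. Hence $U_\lambda\Rightarrow U$ in $\mathcal C[0,T]$. Donsker's theorem gives $W_\lambda\Rightarrow\widetilde B$. Since $U_\lambda$ and $W_\lambda$ are independent,

$$
\big(U_\lambda,\ \lambda^{-\alpha/2}W_\lambda\big)\Rightarrow\big(U,\ \widetilde B\,\mathbb I\{\alpha=0\}\big)\quad\text{in }\mathcal C[0,T]\times\mathcal D[0,T].
$$

The map $(u,w)\mapsto\int_0^\cdot u(s)\,ds+w$ is continuous at every pair of continuous functions. The theorem follows from (3). ∎

## EC.2. Proof of Theorem 2

Give each point $(s,y)$ of $\Pi$ an independent service time $v$ with distribution $F$. Let $D_\lambda(t)$ count the points with $s+v\le t$ and $y\le X_\lambda(s)$. Let $D^\circ_\lambda(t)$ count those with $s+v\le t$ and $y\le\lambda$. Then $Q_\lambda=A_\lambda-D_\lambda$, and $Q^\circ_\lambda=A^\circ_\lambda-D^\circ_\lambda$ is the queue fed by the reference stream. Define

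$$
Z_\lambda(t)=\frac{1}{\sqrt\lambda}\Big[Q^\circ_\lambda(t)-\lambda\int_0^t\bar F(t-s)\,ds\Big].
$$

The following lemma is classical. We include a proof so that no queueing limit theorem is assumed.

**Lemma EC.2.** *As $\lambda\to\infty$, $Z_\lambda\Rightarrow Z$ in $\mathcal D[0,T]$, where $Z$ is a continuous centered Gaussian process with*

$$
\mathbb E[Z(t)Z(t+u)]=\int_0^t\bar F(t+u-s)\,ds,\qquad t,u\ge0. \tag{EC.5}
$$

*Proof.* Put $G(t)=\int_0^tF(s)\,ds$. This function is continuous and nondecreasing, and $G(t)\le t$. We have $Z_\lambda=W_\lambda-W'_\lambda$, where $W'_\lambda=\lambda^{-1/2}(D^\circ_\lambda-\lambda G)$.

The process $D^\circ_\lambda$ counts Poisson points in increasing deterministic sets of measure $\lambda G(t)$. Hence $W'_\lambda$ has the law of $W_\lambda\circ G$. By Donsker's theorem, each of $W_\lambda$ and $W'_\lambda$ converges weakly to a continuous process.

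Recall Prohorov's theorem: on a Polish space, tightness is equivalent to relative compactness. Along any sequence $\lambda\to\infty$, the pairs $(W_\lambda,W'_\lambda)$ have tight marginals, so a subsequence converges to a pair of continuous processes. Along that subsequence, $Z_\lambda$ converges to a continuous process. It remains to identify the finite-dimensional distributions of this limit.

Fix $t_1\le\dots\le t_m$. The variable $Q^\circ_\lambda(t_i)$ counts the reference customers whose pair $(s,v)$ lies in $C_i=\{0<s\le t_i<s+v\}$. These pairs form a Poisson point process with mean measure $\lambda\nu$, where $\nu=ds\otimes F(dv)$. The sets $C_i$ divide their union into finitely many disjoint cells, whose counts are independent Poisson variables.

Apply the ordinary central limit theorem to each cell and add. The vector $(Z_\lambda(t_i))_{i\le m}$ converges to a centered normal vector with covariances

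$$
\nu(C_i\cap C_j)=\int_0^{t_i}\bar F(t_j-s)\,ds,\qquad i\le j .
$$

Every subsequential limit therefore has the stated law. ∎

*Proof of Theorem 2.* Define

$$
M'_\lambda(t)=D_\lambda(t)-D^\circ_\lambda(t)-\int_0^tF(t-s)\big(X_\lambda(s)-\lambda\big)\,ds .
$$

The difference $D_\lambda(t)-D^\circ_\lambda(t)$ is the signed count in (EC.2) with $s\le t$ replaced by $s+v\le t$. The two sets remain disjoint and increase with $t$. So, given $X_\lambda$, the process $M'_\lambda$ is centered and has independent increments. Its conditional variance at $T$ is $\int_0^TF(T-s)|X_\lambda(s)-\lambda|\,ds$. Since $F\le1$, the bound (EC.3) also holds for $M'_\lambda$ under the assumptions of Proposition 1.

Subtracting departures from arrivals gives

$$
\widehat Q_\lambda(t)=\int_0^t\bar F(t-s)U_\lambda(s)\,ds+\lambda^{-\alpha/2}Z_\lambda(t)+R'_\lambda(t), \tag{EC.6}
$$

where

$$
R'_\lambda(t)=\int_0^t\bar F(t-s)\big(\widehat X_\lambda(s)-U_\lambda(s)\big)\,ds+\frac{M_\lambda(t)-M'_\lambda(t)}{c}. \tag{EC.7}
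$$

Under the assumptions of Proposition 1, it follows that $\mathbb E\|R'_\lambda\|_T\le\rho LT+4\sqrt{LT/c}$. The conditioning used for (EC.4) then shows that $\|R'_\lambda\|_T\to0$ in probability without any moment assumption.

The map sending $u$ to $t\mapsto\int_0^t\bar F(s)u(t-s)\,ds$ is a bounded linear operator on $\mathcal C[0,T]$. The processes $U_\lambda$ and $Z_\lambda$ are independent. Thus (EC.6), Lemma EC.2 and $U_\lambda\Rightarrow U$ show that $\widehat Q_\lambda$ converges weakly to the continuous process

$$
t\mapsto\int_0^t\bar F(t-s)U(s)\,ds+Z(t)\,\mathbb I\{\alpha=0\},
$$

with $Z$ independent of $U$.

Finally, $\int_0^t\bar F(t-s)\,d\widetilde B(s)+\xi(t)$ is a centered Gaussian process independent of $U$. Its covariance at times $t$ and $t+u$ is

$$
\int_0^t\big[\bar F(t-s)+F(t-s)\big]\bar F(t+u-s)\,ds,
$$

which equals (EC.5). The limit therefore has the law of $\widehat Q_\infty$. ∎

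## EC.3. Proof of Corollary 1

Take $\lambda$ large enough that $\rho<1$. Given $X_\lambda$, the variable $M_\lambda(t)-M'_\lambda(t)$ is the centered signed count in (EC.2), restricted to $s\le t<s+v$. Its conditional variance is $\int_0^t\bar F(t-s)|X_\lambda(s)-\lambda|\,ds$. Since $\int_0^\infty\bar F=1/\mu$, Lemma EC.1 and (EC.7) give

$$
\sup_{t\ge0}\mathbb E|R'_\lambda(t)|\le r_\lambda:=\frac{\rho L}{\mu}+\sqrt{\frac{L}{\mu c}} .
$$

The moment assumption implies that $r_\lambda\to0$.

By (EC.6), (2) and the stochastic Fubini theorem for bounded deterministic integrands,

$$
\frac{Q_\lambda(t)-\lambda/\mu}{c}-R'_\lambda(t)=g(t)\widehat X_\lambda(0)+\sigma\int_0^tg(t-s)\,dB(s)+\frac{Q^\circ_\lambda(t)-\lambda/\mu}{c}.
$$

The three terms on the right are independent. Fix $\lambda$ and let $t\to\infty$. Then $g(t)\to0$ by dominated convergence, and $Q^\circ_\lambda(t)$ is Poisson with mean tending to $\lambda/\mu$. The right side therefore converges in distribution to

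$$
Y_\lambda=\sqrt V\,N+\frac{P_\lambda-\lambda/\mu}{c},
$$

where $N$ is standard normal and $P_\lambda$ is an independent Poisson variable with mean $\lambda/\mu$. The distribution of $Y_\lambda$ is continuous because $V>0$.

Fix $\delta>0$. By Markov's inequality, the lower and upper limits of $\mathbb P(Q_\lambda(t)>n_\lambda)$ as $t\to\infty$ both lie between

$$
\mathbb P(Y_\lambda>\beta\gamma+\delta)-\frac{r_\lambda}{\delta}\qquad\text{and}\qquad\mathbb P(Y_\lambda>\beta\gamma-\delta)+\frac{r_\lambda}{\delta}.
$$

As $\lambda\to\infty$, the central limit theorem for $P_\lambda$ gives $Y_\lambda\Rightarrow\mathsf{Normal}(0,\gamma^2)$. Letting $\lambda\to\infty$ and then $\delta\downarrow0$, both bounds tend to $\mathbb P(N>\beta)=\varepsilon$. ∎
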